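# On the optimal evaluation complexity of nonconvex derivative-free optimization with log-concave noise in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many noisy function values are needed to find an $\varepsilon$-stationary point of a function of $n$ variables with $L$-Lipschitz gradient and initial optimality gap $F$. The errors are additive, independent and identically distributed. Let $\omega(t)$ be the largest squared Hellinger distance between their law and a translate of it by at most $t$, and set $N_*=nLF\varepsilon^{-2}/\omega(\varepsilon^2/(L\sqrt n))$. For every noise law, we prove that every randomized algorithm for the unconstrained problem needs a constant times $N_*$ evaluations, provided that $LF/\varepsilon^2$ and $n/(\ln N_*\ln\ln N_*)$ exceed a universal constant. For a known log-concave law, a trust-region algorithm with quadratic models attains this bound up to a universal constant. It does so on any closed convex set, if infeasible points may be evaluated. With models built by support vector regression it loses two logarithmic factors and needs no knowledge of the log-concave density. In the stated range of dimensions, the cost of the noise is of order $n^2\varepsilon^{-6}$ for Gaussian errors and $n^{3/2}\varepsilon^{-4}$ for uniform errors.

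**Keywords** Derivative-free optimization · Trust region · Support vector regression · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 90C56 · 90C60 · 62L20

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex, $n\ge2$, and only noisy values of $f$ can be obtained. Given $L,F>0$ and $x^0\in\Omega$, we work under the following assumptions.

**A1** *The function $f:\mathbb R^n\to\mathbb R$ is differentiable and $\nabla f$ is $L$-Lipschitz.*

**A2** *The initial gap satisfies $f(x^0)-\inf_\Omega f\le F$.*

**A3** *An evaluation at any $x\in\mathbb R^n$ returns $f(x)+\xi$, where $\xi$ has law $P$ and is independent of the past.*

An algorithm chooses each evaluation point, and finally its output, as a measurable function of the earlier answers and of a random seed. A point $x\in\Omega$ is *$\varepsilon$-stationary* if

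$$\pi(x):=L\,\|\Pi_\Omega(x-\nabla f(x)/L)-x\|<\varepsilon,$$

where $\Pi_\Omega$ is the projection onto $\Omega$. For $\Omega=\mathbb R^n$ this reads $\|\nabla f(x)\|<\varepsilon$.

Verdério et al. (2017) showed that a trust-region method for (1) converges when its models only approximate $f$ on a well-poised sample set. This allowed them to use support vector regression. In their experiments with uniform noise it outperformed interpolation, but their theory concerns exact values. One would like to know how much the choice of model can gain under noise, and what no choice can gain.

Trust-region methods for stochastic noise have been analyzed by Chen et al. (2018), Jin et al. (2025), Ha et al. (2025) and Shashaani et al. (2026). For independent errors of bounded variance, the standard sample complexity is of order $\varepsilon^{-6}$. For exact values, $O(n\varepsilon^{-2})$ evaluations suffice (Chaudhry and Scheinberg 2025).

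Lower bounds for function values have been obtained for convex problems by Jamieson et al. (2012), Shamir (2013), Akhavan et al. (2024), Loginov et al. (2026) and Kerger (2026). Akhavan et al. already measure the noise in Hellinger distance. For nonconvex problems, Carmon et al. (2020) and Arjevani et al. (2023) treat derivative oracles in dimensions polynomial in $1/\varepsilon$. Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) treat small dimensions. We know of no earlier lower bound for (1) under A1–A3 that is sharp in the dimension, the tolerance and the noise.

Let $P_u$ be the law of $u+\xi$, let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$, and define

$$\omega(t)=\sup_{|u|\le t}\mathsf H^2(P,P_u),\qquad N_*=\frac{LF}{\varepsilon^2}\cdot\frac{n}{\omega\big(\varepsilon^2/(L\sqrt n)\big)}. \tag{2}$$

Assuming $LF\ge\varepsilon^2$ throughout, we prove three results.

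- For every law $P$ and $\Omega=\mathbb R^n$, at least $cN_*$ evaluations are necessary, provided that $LF\ge C\varepsilon^2$ and $n\ge C\ln N_*\ln\ln N_*$ (Theorem 4).
- If $P$ has a known log-concave density, $CN_*$ evaluations suffice for every $\Omega$ (Theorem 2).
- If the log-concave density is unknown, support vector regression needs at most $CN_*(1+\ln N_*)^2$ evaluations (Theorem 3).

The first factor of $N_*$ is the usual number of iterations. The second is the cost of building one accurate model from scratch. Wherever the bounds meet, reusing old sample points or changing the model class can therefore save only a constant factor in the worst case.

### 1.1 Structure of the paper

Section 2 presents the algorithm and analyzes it under an assumption on the model errors at the sample points. Section 3 verifies this assumption for interpolation and for support vector regression. Section 4 bounds what noisy values can reveal about a single gradient. Section 5 constructs functions that force an algorithm to learn many independent gradients in succession. Section 6 derives the lower bound.

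### 1.2 Notation

The Euclidean norm and its operator norm are written $\|\cdot\|$. The letters $c,C$ denote positive universal constants that may change between occurrences. In particular, they do not depend on $P$. Relative entropy is written $\mathrm{KL}$. The triangle inequality for $\mathsf H$ gives

$$\omega(\lambda t)\le\lceil\lambda\rceil^2\omega(t)\qquad(\lambda,t>0). \tag{3}$$

## 2 Trust-region algorithm

As in Verdério et al. (2017), there is a sampling radius $\delta$ and a trust-region radius $\Delta$. Here both are fixed. We set

$$\Delta=\frac{\varepsilon}{30L},\qquad \delta=\frac{\varepsilon}{60L},\qquad t=\frac{\varepsilon\delta}{40\sqrt n},\qquad T=\Big\lceil\frac{600LF}{\varepsilon^2}\Big\rceil. \tag{4}$$

At iteration $k$ we draw a uniformly distributed orthonormal basis $u_1,\dots,u_n$. The sample set is $X_k=\{x^k,\ x^k\pm\delta u_1,\dots,x^k\pm\delta u_n\}$, and the model is

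$$m_k(x^k+d)=b_k+g_k^\top d+\frac12\sum_{i=1}^n h_{k,i}(u_i^\top d)^2. \tag{5}$$

Its $2n+1$ coefficients correspond one-to-one to its values on $X_k$.

Let $\mathcal D_k=\{d: x^k+d\in\Omega,\ \|d\|\le\Delta\}$. We require a step $d^k\in\mathcal D_k$ with

$$g_k^\top d^k\le\min_{d\in\mathcal D_k}g_k^\top d+L\Delta^2. \tag{6}$$

A minimizer of (5) over $\mathcal D_k$ satisfies (6) once the curvatures $h_{k,i}$ have been clipped to $[-L,L]$.

**Algorithm 1** *Trust-region algorithm for noisy values*

> Data: $x^0\in\Omega$ and the parameters (4).
>
> FOR $k=0,\dots,T-1$: draw $X_k$, build $m_k$, find $d^k\in\mathcal D_k$ satisfying (6), and set $x^{k+1}=x^k+d^k$.
>
> RETURN $x^k$ for an independent, uniformly distributed $k\in\{0,\dots,T-1\}$.

The models must be accurate at the sample points, up to a common offset.

**A4** *There are random numbers $a_k$ and an event $\mathcal E$ of probability at least $9/10$, on which all the models get built, such that for each $k$ and each of the $2n+1$ points $y\in X_k$,*

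$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(m_k(y)-f(y)-a_k)^2\big]\le t^2 .$$

### 2.1 Convergence analysis

Write $e_k=\|g_k-\nabla f(x^k)\|$.

**Lemma 1** *Under A1 and A2, the fraction of indices $k<T$ with $\pi(x^k)\ge\varepsilon$ is at most $\frac1{10}+\frac{2}{\varepsilon T}\sum_{k<T}e_k$.*

*Proof* Let $\mu_k=\min_{d\in\mathcal D_k}\nabla f(x^k)^\top d\le0$. By A1 and (6),

$$f(x^{k+1})-f(x^k)\le\mu_k+2e_k\Delta+\tfrac32L\Delta^2.$$

The vector $p=\Pi_\Omega(x^k-\nabla f(x^k)/L)-x^k$ satisfies $\nabla f(x^k)^\top p\le-L\|p\|^2$. If $\pi(x^k)\ge\varepsilon$, then $\|p\|\ge\varepsilon/L\ge\Delta$. Hence $\Delta p/\|p\|\in\mathcal D_k$ and $\mu_k\le-\varepsilon\Delta$.

Sum over $k$ and divide by $T\varepsilon\Delta$. The claim follows because $F/(T\varepsilon\Delta)\le1/20$ and $3L\Delta/(2\varepsilon)=1/20$. ∎

The next lemma uses concentration of symmetric differences on the sphere, as in Shamir (2017).

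**Lemma 2** *Under A1 and A4, $\mathbb E[\mathbf 1_{\mathcal E}e_k]\le\varepsilon/20$.*

*Proof* The function

$$r(u)=\frac{f(x^k+\delta u)-f(x^k-\delta u)}{2\delta}-\nabla f(x^k)^\top u$$

is odd, and its gradient has norm at most $L\delta$ on the unit sphere. The Poincaré inequality on the sphere gives $\mathbb E\,r(u_i)^2\le L^2\delta^2/(n-1)$. Since $g_k^\top u_i=(m_k(x^k+\delta u_i)-m_k(x^k-\delta u_i))/(2\delta)$,

$$e_k\le\Big(\sum_i r(u_i)^2\Big)^{1/2}+\frac1\delta\Big(\frac12\sum_{y\in X_k\setminus\{x^k\}}(m_k(y)-f(y)-a_k)^2\Big)^{1/2}.$$

Thus $\mathbb E[\mathbf 1_{\mathcal E}e_k]\le\sqrt2L\delta+\sqrt n\,t/\delta\le\varepsilon/20$. ∎

**Theorem 1** *Under A1, A2 and A4, with probability at least $7/10$ the event $\mathcal E$ occurs and Algorithm 1 returns an $\varepsilon$-stationary point.*

*Proof* By Lemmas 1 and 2, the probability that $\mathcal E$ occurs and the output is not $\varepsilon$-stationary is at most $1/5$. ∎

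## 3 Model building

In this section $P$ has a log-concave density $p$, which we take to be upper semicontinuous. Marginals of log-concave functions are log-concave (Prékopa 1973). Hence the affinity

$$\alpha(u)=\int\sqrt{p(y)p(y-u)}\,dy=1-\tfrac12\mathsf H^2(P,P_u)$$

is log-concave. It is also even, with $\alpha(0)=1$. Consequently,

$$\omega(h)=\mathsf H^2(P,P_h),\qquad \alpha(u)\le\exp\big(-|u|\,\omega(h)/(2h)\big)\quad\text{for }|u|\ge h>0. \tag{7}$$

### 3.1 Polynomial interpolation

Suppose that $p$ is known. At each $y\in X_k$ take $K=\lceil8/\omega(t)\rceil$ values $Y_1,\dots,Y_K$, and let $m_k(y)$ maximize $\Lambda(\theta)=\prod_jp(Y_j-\theta)$.

**Theorem 2** *Let A1–A3 hold with a known log-concave density. With these models, Algorithm 1 uses at most $CN_*$ evaluations and returns an $\varepsilon$-stationary point with probability at least $7/10$.*

*Proof* If $m_k(y)>f(y)+u$ with $u>0$, log-concavity gives $\Lambda(f(y)+u)\ge\Lambda(f(y))$. By Markov's inequality for the square root of the likelihood ratio, this has probability at most $\alpha(u)^K$. The other tail is treated in the same way.

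By (3), $K\omega(t/2)\ge2$. So (7) yields $\Pr(|m_k(y)-f(y)|>u)\le2e^{-2u/t}$ for $u\ge t/2$, and

$$\mathbb E(m_k(y)-f(y))^2\le\frac{t^2}4\Big(1+\frac8e\Big)\le t^2.$$

Thus A4 holds and Theorem 1 applies. By (3) and (4), the number of evaluations is $T(2n+1)K\le CN_*$. ∎

### 3.2 Support vector regression

Now suppose that $p$ is unknown. Given $K$ values $Y_{y,j}$ at each $y\in X_k$ and a tube half-width $\zeta\ge0$, let $m_k$ be any model (5) that minimizes

$$\sum_{y\in X_k}\sum_{j=1}^K\max\{0,\ |Y_{y,j}-m_k(y)|-\zeta\}. \tag{8}$$

The usual support vector problem, which adds the squared norm of the coefficients, returns such a minimizer once its penalty parameter is large enough (Mangasarian and Meyer 1979). The sum (8) separates over the points $y$.

The best width depends on the noise (Smola et al. 1998). We choose it by counting support vectors. Adaptation to an unknown law in location estimation has been studied by Kao et al. (2024) and by Compton and Valiant (2025), from whom we take the comparison of square roots of counts. Define the nonincreasing function

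$$Z_y(\theta)=\sqrt{\#\{j:Y_{y,j}>\theta+\zeta\}}-\sqrt{\#\{j:Y_{y,j}<\theta-\zeta\}}$$

and set $\lambda_K=1+\sqrt{\ln(40T(2n+1)K^2)}$. We take $K=2,4,8,\dots$ until there are a width $\zeta$ and numbers $\theta_y$ with

$$Z_y(\theta_y)>2\lambda_K\quad\text{and}\quad Z_y(\theta_y+t)<-2\lambda_K\qquad\text{for all }y\in X_k. \tag{9}$$

We then use this width in (8). The test (9) is a finite computation and does not involve $P$. The population version of $Z_y$ is

$$z_\zeta(a)=\sqrt{\Pr(\xi>a+\zeta)}-\sqrt{\Pr(\xi<a-\zeta)}.$$

The next lemma shows that some tube detects a shift almost as well as the Hellinger distance permits.

**Lemma 3** *For every $h>0$ there are $\zeta\ge0$, $a\in\mathbb R$ and $z_0>0$ such that*

$$z_\zeta(a-h)\ge z_0,\qquad z_\zeta(a+h)\le-z_0,\qquad z_0^2\ge\frac{c\,\omega(h)}{\ln(6/\omega(h))}.$$

*Proof* Let $\Phi$ be the distribution function of $P$, $q_\nu=\Phi^{-1}(\nu)$ and $I(\nu)=p(q_\nu)$. The positive function $I$ is concave on $(0,1)$, because $I'(\nu)=(\ln p)'(q_\nu)$. Hence $I(\nu)/\nu$ is nonincreasing and $I(\nu)/(1-\nu)$ is nondecreasing. Put

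$$\hat I(\nu)=\max\{I(\nu),I(1-\nu)\},\qquad \kappa=\sup_{0<\nu\le1/2}\frac{\min\{\nu,h\hat I(\nu)\}^2}{\nu}.$$

Fix $\nu\le1/2$ and choose $a,\zeta$ with $[a-\zeta,a+\zeta]=[q_\nu,q_{1-\nu}]$. By reflection we may assume $\hat I(\nu)=I(\nu)$. Let $\beta=\frac12\min\{\nu,hI(\nu)\}$. On $[\nu/2,3\nu/2]$ we have $I\ge I(\nu)/2$, and $dq_\nu/d\nu=1/I(\nu)$. Therefore $\Phi(q_\nu-h)\le\nu-\beta$ and $\Phi(q_\nu+h)\ge\nu+\beta$. This gives

$$z_\zeta(a-h)\ge\sqrt\nu-\sqrt{\nu-\beta}\ge\frac{\beta}{3\sqrt\nu},\qquad z_\zeta(a+h)\le\sqrt\nu-\sqrt{\nu+\beta}\le-\frac{\beta}{3\sqrt\nu}.$$

A suitable $\nu$ thus gives $z_0^2\ge\kappa/40$. It remains to show that $\omega(h)\le C\kappa\ln(e/\kappa)$, since inverting this inequality gives the claim.

The inequality is trivial for $\kappa\ge1/16$. Otherwise let $\nu_0=2\kappa$. For $\nu\in[\nu_0,1/2]$, the definition of $\kappa$ forces $h^2\hat I(\nu)^2\le\kappa\nu$. We split the integral $\omega(h)=\int(\sqrt{p(y+h)}-\sqrt{p(y)})^2dy$ into two parts.

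Concavity gives $|I'(\nu)|\le I(\nu)/\min\{\nu,1-\nu\}$. By the Cauchy–Schwarz inequality, the points $y$ with $[y,y+h]\subset[q_{\nu_0},q_{1-\nu_0}]$ contribute at most

$$\frac{h^2}4\int_{q_{\nu_0}}^{q_{1-\nu_0}}\frac{p'(y)^2}{p(y)}dy=\frac{h^2}4\int_{\nu_0}^{1-\nu_0}I'(\nu)^2d\nu\le\frac\kappa2\ln\frac1{4\kappa}.$$

To the right of $q_{\nu_0}$ we have $(\ln\Phi)'\le I(\nu_0)/\nu_0\le1/h$, so $\Phi(q_{\nu_0}+h)\le e\nu_0$. Likewise $1-\Phi(q_{1-\nu_0}-h)\le e\nu_0$. Bounding the integrand by $p(y)+p(y+h)$, the remaining points contribute at most $2(1+e)\nu_0\le15\kappa$. ∎

**Theorem 3** *Let A1–A3 hold with a log-concave density, which the algorithm need not know. With probability at least $7/10$, Algorithm 1 with the models (8)–(9) uses at most $CN_*(1+\ln N_*)^2$ evaluations and returns an $\varepsilon$-stationary point.*

*Proof* For a binomial variable $N$, Chernoff's bound gives $\Pr(|\sqrt N-\sqrt{\mathbb EN}|>a)\le2e^{-a^2}$. Let $N(A)$ count how many of $K$ noise values fall in a half-line $A$. Apply the bound to the half-lines of probability $i/K$, $0<i<K$. By monotonicity and $\sqrt{i+1}-\sqrt i\le1$, we obtain

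$$|\sqrt{N(A)}-\sqrt{KP(A)}|\le\lambda_K\quad\text{for all half-lines }A,$$

except with probability $4Ke^{-(\lambda_K-1)^2}$. Let $\mathcal E$ be the event that this holds for all iterations, all sample points and all $K=2,4,\dots$. Then $\Pr(\mathcal E)\ge9/10$. On $\mathcal E$, for every $\zeta$ and $\theta$,

$$|Z_y(\theta)-\sqrt K\,z_\zeta(\theta-f(y))|\le2\lambda_K. \tag{10}$$

Suppose that (9) holds, and let $a_k$ be a zero of the continuous function $z_\zeta$. By (10) and monotonicity, $f(y)+a_k\in[\theta_y,\theta_y+t]$. The term of (8) belonging to $y$ is convex in $m_k(y)$, and away from its kinks its slope has the sign of $-Z_y$. So $m_k(y)\in[\theta_y,\theta_y+t]$ as well. Hence $|m_k(y)-f(y)-a_k|\le t$.

Now apply Lemma 3 with $h=t/2$. By (10), the test (9) holds with $\theta_y=f(y)+a-t/2$ as soon as $Kz_0^2>16\lambda_K^2$. On $\mathcal E$ the doubling therefore stops with

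$$K\le Cz_0^{-2}\ln(Tn/z_0^2)\le C(1+\ln N_*)^2/\omega(t).$$

This proves A4 and the bound on the evaluations. Theorem 1 completes the proof. ∎

## 4 The cost of one model

From here on $P$ is arbitrary. We first bound how well noisy values of a linear function can locate its gradient.

The usual entropy arguments fail here, because $\mathrm{KL}(P_u\|P)$ may be infinite, as it is for uniform noise. We therefore disclose a measurement exactly whenever it is too informative, and absorb it into the reference measure. This is related to the pinning method of Montanari (2008).

**Lemma 4** *Let $v\sim N(0,I_d)$ and $s>0$. An algorithm adaptively chooses $z_1,\dots,z_M$ in the unit ball and observes $s\,z_i^\top v+\xi_i$. It then outputs $y_1,\dots,y_{M+1}$ in the unit ball. Then*

$$\mathbb E\max\{0,y_1^\top v,\dots,y_{M+1}^\top v\}\le\sqrt{10\big(100M\omega(s)+\ln(M+2)\big)}.$$

*Proof* Fix the random seed and write $\omega=\omega(s)$. Consider an observer who sees all the observations and is sometimes also told the exact value of $z_i^\top v$. Let $\mu$ be the observer's posterior law of $v$. Let $\gamma$ be the standard Gaussian law on the affine subspace defined by the disclosed equations, and let $m$ be its mean. We track

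$$\Psi=\mathrm{KL}(\mu\|\gamma)+\|m\|^2/8,$$

which starts at zero. We shall show that each measurement increases $\Psi$ by at most $100\omega$ in conditional expectation.

*The disclosure rule.* Write $s\,z_i^\top v=s\,z_i^\top m+\sigma X$. Here $0\le\sigma\le s$, and $X$ is the coordinate of $v$ along a unit vector parallel to the affine subspace. If $\sigma=0$, nothing changes, so let $\sigma>0$.

Under $\gamma$, the variable $X$ has the standard normal law $\phi$. Under $\mu$, it has some law $g\,d\phi$. After subtraction of the known term, the observation $Y$ has law $P_{\sigma X}$. By (3),

$$h(x):=\mathsf H^2(P,P_{\sigma x})\le2(1+x^2)\,\omega.$$

Let $\ell(x,y)$ be a jointly measurable version of $dP_{\sigma x}/dP$, equal to $\infty$ on the singular part. We disclose $X$ if $\ell(X,Y)>4$, or if an independent coin with success probability $\theta=\min\{1,144\omega\}$ succeeds.

On $\{\ell>4\}$ we have $dP_{\sigma x}\le4(\sqrt{dP_{\sigma x}}-\sqrt{dP})^2$. So the probability $r(x)$ of disclosure given $X=x$ satisfies

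$$\theta\le r(x)\le\theta+4h(x)\le(152+8x^2)\,\omega. \tag{11}$$

*The change of $\Psi$.* The chain rule gives

$$\mathrm{KL}(\mu\|\gamma)=\int g\ln g\,d\phi+\mathbb E_\mu\,\mathrm{KL}\big(\mu(\cdot\mid X)\,\|\,\gamma(\cdot\mid X)\big).$$

All new information depends on $v$ only through $X$. Hence the second term is unchanged in expectation.

If $X$ is disclosed, the first term disappears and $\|m\|^2$ increases by $X^2$. If it is not disclosed, $g(x)$ is replaced by $g(x)\bar\ell(x,Y)/W(Y)$, where $\bar\ell$ equals $\ell$ on $\{\ell\le4\}$ and zero elsewhere, and $W=\int\bar\ell g\,d\phi$. On this event $(X,Y)$ has the subprobability law $(1-\theta)\bar\ell g\,d\phi\,dP$. The expected new value of the first term is therefore

$$\int(1-r)\,g\ln g\,d\phi+(1-\theta)\Big[\iint g\,\bar\ell\ln\bar\ell\,d\phi\,dP-\int W\ln W\,dP\Big].$$

Since $-W\ln W\le1-W$, the bracket is at most $\iint g\,(\bar\ell\ln\bar\ell-\bar\ell+1)\,d\phi\,dP$. For $\ell\le4$ we have $\ell\ln\ell-\ell+1\le(\ell-1)^2\le9(\sqrt\ell-1)^2$. For $\ell>4$ we have $1\le(\sqrt\ell-1)^2$. So the bracket is at most $9\int gh\,d\phi$.

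The choice of $\theta$ ensures $9(1-\theta)h(x)\le r(x)(1+x^2)/8$. Thus the expected increase of $\Psi$ is at most

$$\int r\,g\Big(\frac18+\frac{x^2}4-\ln g\Big)d\phi\le\int r(x)\,e^{x^2/4-7/8}d\phi\le168\sqrt2\,e^{-7/8}\omega\le100\,\omega.$$

Here we used $g(a-\ln g)\le e^{a-1}$ and (11).

*The outputs.* At the end, $\mathbb E\Psi\le100M\omega$ and the observer knows the vectors $y_i$. Put $y_0=0$. For $\lambda>0$, the variational inequality for relative entropy gives

$$\lambda\,\mathbb E_\mu\max_iy_i^\top(v-m)\le\mathrm{KL}(\mu\|\gamma)+\ln(M+2)+\lambda^2/2.$$

Optimizing $\lambda$ and applying the Cauchy–Schwarz inequality,

$$\mathbb E_\mu\max_iy_i^\top v\le\|m\|+\sqrt{2(\mathrm{KL}(\mu\|\gamma)+\ln(M+2))}\le\sqrt{10(\Psi+\ln(M+2))}.$$

Jensen's inequality finishes the proof. ∎

## 5 A family of hard functions

We now place many copies of the problem of Lemma 4 in series. The chain of Carmon et al. (2020) spends a new direction on each link, so its length cannot exceed the dimension. We borrow its soft projection and its use of monotone couplings, but let all the copies share the same $d$ variables.

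Two functions of depth $D$ are joined by a hidden key into one function of depth $2D+o(D)$. The key becomes visible only near the bottom of the first function. Moving to the key then replaces the first function by the second.

### 5.1 Construction

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $D_0=2^{80}$ and

$$\eta_j=D_j^{-1/8},\quad b_j=D_j^{5/8},\quad R_j=D_j^{3/4},\quad\tau_j=D_j^{7/8},\quad D_{j+1}=2D_j+4R_j+3b_j.$$

Then $2D_j\le D_{j+1}\le2(1+\eta_j)D_j$, and consequently

$$\eta_j\le2^{-10-j/8},\qquad\sum_j\eta_j\le\frac1{80},\qquad2^jD_0\le D_j\le2^{j+1}D_0. \tag{12}$$

For each level $j$ we define a family of functions $G$ and one confining function $Q_j\ge0$.

**Level 0.** For $z\in\mathbb R^d$ let $\rho(z)=z/\sqrt{1+\|z\|^2}$. Given $v\in\mathbb R^d$ with $\frac12\le\|v\|\le1$, set

$$G(z)=D_0\,\vartheta(v^\top\rho(z)),\qquad\vartheta(u)=\frac{3-u}4\big(1-\chi(8u-1)\big),\qquad Q_0(z)=2\int_0^{\|z\|}\chi(s-1)\,ds.$$

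On $[-1,1]$ we have $0\le\vartheta\le1$ and $-\vartheta'\ge\vartheta/4$. Moreover, $\vartheta(u)=(3-u)/4\ge1/2$ for $u\le1/8$, and $\vartheta(u)=0$ for $u\ge1/4$.

**Level $j+1$.** We omit the index $j$ from $D,\eta,b,R,\tau$. Take two level-$j$ functions $G_1,G_2$ of the same variable $x$. Add a block of variables $w\in\mathbb R^{n_j}$ and choose a *key* $w^*\in\mathbb R^{n_j}$ with $\|w^*\|\le R$. With $u=\|w-w^*\|$, set

$$G(x,w)=S(u)+A(u)\big[G_1(x)+4R-\psi(G_1(x))V(u)\big]+(1-B(u))D+B(u)G_2(x), \tag{13}$$

$$Q_{j+1}(x,w)=Q_j(x)+\int_0^{\|w\|}\chi(s/R-1)\,ds,$$

where

$$A(u)=\chi(u/b-3),\qquad B(u)=1-\chi(u/b-2),\qquad\psi(g)=1-\chi(g/\tau-1),$$

$$S(u)=\int_0^u\big[\chi(s/b-1)-\chi(s/b-4)\big]ds,\qquad V(u)=\int_u^\infty\big[1-\chi(s/R-3)\big]ds.$$

We have $0\le S\le3b$ and $0\le V\le4R$. Also $S'=1$ on $[2b,4b]$ and $V'=-1$ on $[0,3R]$.

By induction, a level-$j$ function takes values in $[0,D_j]$. It is $C^\infty$, because (13) reduces to $G_2(x)$ for $u\le b$. Differentiating (13) in $u$ produces only nonnegative terms, so

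$$\partial_uG\ge S'(u)+A(u)\,\psi(G_1)\,|V'(u)|\ge0. \tag{14}$$

### 5.2 Smoothness and stationary points

**Lemma 5** *There is a universal constant $L_0\ge1$ such that $\|\nabla^2(G+Q_j)\|\le L_0$ for every $j$ and every level-$j$ function $G$.*

*Proof* The Hessian of $Q_j$ is block diagonal, with blocks of norm at most $C$. The Hessian of a level-0 function is also bounded by a universal constant.

Suppose that $\ell\ge1$ bounds the Hessians at level $j$. Since $G_i\ge0$ everywhere, $\|\nabla G_i\|^2\le2\ell G_i$. We can write (13) as $\Theta(G_i(x),u)$, with $i=2$ for $u\le3b$ and $i=1$ for $u\ge3b$. The partial derivatives of $\Theta(g,u)$ satisfy

$$|\Theta_g|\le1+\frac{CR}\tau,\quad|\Theta_{gg}|\le\frac{CR}{\tau^2}\mathbf 1_{\{g\le2\tau\}},\quad|\Theta_{gu}|\le\frac Cb,\quad|\Theta_{uu}|+\frac{|\Theta_u|}u\le\frac{CD}{b^2}.$$

The last bound uses $\Theta_u=0$ for $u\le b$. Now $R/\tau=\sqrt D/b=\eta$. Hence the $xx$, $xw$ and $ww$ blocks of $\nabla^2G$ have norms at most $(1+C\eta)\ell$, $C\eta\sqrt\ell$ and $C\eta^2$, respectively.

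So $(1+C\eta_j)\ell$ bounds the Hessians at level $j+1$. The product of these factors is bounded by (12). ∎

**Lemma 6** *Let $G$ be a level-$j$ function and $\lambda\ge1$. At every point where $\|\nabla(\lambda G+Q_j)\|<1$, we have $G\le\tau_j$.*

*Proof* Let $j=0$ and suppose that $G(z)>\tau_0$. Then $v^\top\rho(z)<1/4$. With $J_\rho$ the Jacobian of $\rho$ at $z$,

$$\nabla(\lambda G+Q_0)(z)=-a\,J_\rho v+\nabla Q_0(z),\qquad a\ge G(z)/4\ge\tau_0/4.$$

The matrix $J_\rho$ has eigenvalue $(1+\|z\|^2)^{-3/2}$ along $z$, and eigenvalue $(1+\|z\|^2)^{-1/2}$ on the orthogonal complement.

If $\nabla Q_0(z)\ne0$, then $\|\rho(z)\|>1/\sqrt2$. Since $\|v\|\ge1/2$, the angle between $v$ and $z$ is then at least $45^\circ$. The same holds for $J_\rho v$ and $z$, as $J_\rho$ contracts the radial component most. In all cases the gradient therefore has norm at least

$$\max\{a\|J_\rho v\|,\ \|\nabla Q_0(z)\|\}/\sqrt2.$$

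For $\|z\|\ge2$ the second entry is $2$. For $\|z\|<2$ the first is at least $5^{-3/2}\tau_0/8>2$. This proves the case $j=0$.

At level $j+1$, suppose that the gradient has norm less than one. Its $w$ component is

$$\lambda\,\partial_uG\,\frac{w-w^*}u+\chi(\|w\|/R-1)\frac w{\|w\|}.$$

The second term vanishes unless $\|w\|>R\ge\|w^*\|$. So the two terms have a nonnegative inner product, and each has norm less than one. It follows that $\|w\|<2R$, $u<3R$ and $\partial_uG<1$. By (14), $u\notin[2b,4b]$.

If $u>4b$, the $x$ component of the gradient is $\lambda'\nabla G_1+\nabla Q_j$, with $\lambda'=\lambda(1-\psi'(G_1)V(u))\ge1$. By induction $G_1\le\tau_j$, so $\psi(G_1)=1$. Then (14) gives $\partial_uG\ge1$, a contradiction.

Hence $u<2b$, where $G=S(u)+G_2(x)$. By induction $G\le b_j+\tau_j\le\tau_{j+1}$. ∎

### 5.3 What an evaluation depends on

A level-$J$ function is described by a complete binary tree. Each of its $2^J$ leaves carries a vector $v_i$. Each internal node carries a key, and has $G_1$ as its left child and $G_2$ as its right child. We order these parameters recursively: the left subtree comes first, then the key, then the right subtree. A point is written $x=(z,w_0,\dots,w_{J-1})$.

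For a leaf $i$, let $r_j(i)$ count the leaves to the right of $i$ that lie below its level-$j$ ancestor. Call $i$ *regular* if

$$D_0\big(r_j(i)+\tfrac12\big)>2\tau_j\qquad\text{for }0\le j\le J.$$

As $i$ varies, $r_j(i)$ is uniformly distributed on $\{0,\dots,2^j-1\}$. At most $4\tau_j/D_0$ of these values violate the inequality. By (12), they form a fraction of at most $8\eta_j$. Hence at least half of the leaves are regular.

Call a point $x$ *$i$-blind* if it has two properties:

(a) $v_i^\top\rho(z)\le1/8$;

(b) for every $j<J$ such that $i$ lies in the left subtree of its level-$(j+1)$ ancestor, the key $w^*$ of that ancestor satisfies $\|w_j-w^*\|>5b_j$.

The keys in (b) all come after $v_i$.

**Lemma 7** *Let $G$ be a level-$J$ function, $f=G+Q_J$, and let $i$ be a regular leaf. There are functions $\alpha_i(x)\in[0,1]$ and $\beta_i(x)$, defined for all $x$ and depending only on the parameters before $v_i$, such that at every $i$-blind point*

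$$f(x)=\beta_i(x)-\frac{D_0}4\,\alpha_i(x)\,v_i^\top\rho(z) \tag{15}$$

*and $\|\nabla f(x)\|\ge1$.*

*Proof* We show by induction that, at an $i$-blind point, the function of the level-$j$ ancestor has the form (15) and is at least $D_0(r_j(i)+\frac12)$. For $j=0$ this follows from (a).

Suppose that $i$ lies in the left subtree at level $j+1$. Then $u>5b_j$ by (b), and $G_1>2\tau_j$ by regularity. So (13) equals $G_1+3b_j+4R_j+D_j$. Both claims persist, because $D_j\ge2^jD_0$ and $r_{j+1}(i)=r_j(i)+2^j$.

Suppose instead that $i$ lies in the right subtree. Then the key and all the parameters of $G_1$ come before $v_i$. Expression (13) is affine in $G_2$ with slope $B(u)\in[0,1]$, and it is at least $G_2$. As $r_{j+1}(i)=r_j(i)$, both claims persist again.

These recursions define $\alpha_i$ and $\beta_i$ for all $x$, with $Q_J$ added to $\beta_i$ at the end. At the root $G>\tau_J$, so Lemma 6 gives $\|\nabla f(x)\|\ge1$. ∎

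## 6 Optimal evaluation complexity

**Theorem 4** *There are universal constants $c_0,C_0>0$ with the following property. Let $P$ be any law on $\mathbb R$, let $\Omega=\mathbb R^n$, and suppose that*

$$LF\ge C_0\,\varepsilon^2,\qquad n\ge C_0\ln N_*\ln\ln N_*. \tag{16}$$

*Consider any algorithm that makes at most $c_0N_*$ evaluations under A3, even one that knows $P$, $L$, $F$ and $\varepsilon$. There is a $C^\infty$ function $f$ satisfying A1 and A2 for which its output has $\|\nabla f\|\ge\varepsilon$ with probability at least $9/10$.*

*Proof* Rescaling the variables, and rescaling the function values together with the noise, changes neither $N_*$ nor $LF/\varepsilon^2$. We may thus assume $x^0=0$, $\varepsilon=1$ and $L=L_0$.

*The random function.* Let $J$ be the largest integer with $2^{J+1}D_0\le F$. For large $C_0$ we have $J\ge1$ and $cLF\le2^J\le N_*$. Choose the block sizes $n_j=\lceil24\ln N_*/(j+1)\rceil$. By (16),

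$$\sum_{j<J}n_j\le J+24(1+\ln J)\ln N_*\le n/2.$$

Let $d=n-\sum_{j<J}n_j\ge n/2$.

Draw all the parameters independently. Each key is uniform in its ball of radius $R_j$, and each $v_i$ has law $N(0,I_d/(2d))$. Let $\mathcal B_1$ be the event that some $\|v_i\|$ lies outside $[\frac12,1]$. The chi-square tail bounds give $\Pr(\mathcal B_1)\le2^{J+1}e^{-d/11}$.

Outside $\mathcal B_1$, the function $f=G+Q_J$ satisfies A1 by Lemma 5. It satisfies A2 because $f\ge0$ and $f(0)\le D_J\le F$.

*A simulated run.* Let $N\le c_0N_*$ bound the number of evaluations, and regard the output as one more proposed point. List the regular leaves as $i_1<\dots<i_K$, where $K\ge2^{J-1}$. A pointer $k$ starts at $1$.

Whenever the algorithm proposes a point $x$, advance the pointer until $v_{i_k}^\top\rho(z)\le1/8$. If the pointer passes $K$, stop, and call this event $\mathcal B_2$. Otherwise, if $x$ is an evaluation point, answer with the right-hand side of (15) for the leaf $i_k$, plus fresh noise. The formulas for $\alpha_i$ and $\beta_i$ make sense for all parameter values, so the run is also defined on $\mathcal B_1$.

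Let $\mathcal B_3$ be the event that some proposed point violates (b) for the leaf at which the pointer comes to rest. Fix $k$ and the index of a proposal. The event that the pointer then rests at $k$, and the proposed point on that event, are determined by the seed, the noise and the parameters up to $v_{i_k}$. The keys in (b) are independent of these. So, by (12), each of them causes a violation with conditional probability at most

$$(5b_j/R_j)^{n_j}=(5\eta_j)^{n_j}\le e^{-(j+1)n_j/12}\le N_*^{-2}.$$

Hence $\Pr(\mathcal B_3)\le(N+1)J/N_*^2$.

*The time spent at one leaf.* Put

$$s=\frac{D_0}{4\sqrt{2d}},\qquad M=\Big\lfloor\frac{10^{-9}d}{\omega(s)}\Big\rfloor.$$

The number $s$ lies between $\varepsilon^2/(L\sqrt n)$ and a universal multiple of it. Therefore $M\le N_*$, and (3) gives $K(M+1)\ge cN_*$. By (16), $\ln(M+2)\le10^{-9}d$.

Call stage $k$ *short* if the pointer reaches $k$ and leaves it after at most $M$ answers. Condition on the history when the pointer reaches $k$, including the pending point, and on all the parameters before $v_{i_k}$. The vector $v=\sqrt{2d}\,v_{i_k}$ is still standard normal.

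By (15), the answers during this stage are known numbers plus measurements of the kind in Lemma 4, with measurement vectors $-\alpha_{i_k}(x)\rho(z)$. Imagine continuing to answer in this way for $M$ steps, whatever the pointer does, and padding with zero vectors if the algorithm stops. Take the vectors $\rho(z)$ of the $M+1$ proposed points as the outputs in Lemma 4.

If the stage is short, one of these outputs has inner product greater than $\sqrt{2d}/8$ with $v$. By Lemma 4 and Markov's inequality,

$$\Pr(\text{stage }k\text{ is short})\le8\sqrt{505\cdot10^{-9}}<\frac1{100}.$$

So at least $K/2$ stages are short with probability at most $1/50$. If fewer are short and $\mathcal B_2$ occurs, then $N\ge K(M+1)/2$, which is false for small $c_0$. Hence $\Pr(\mathcal B_2)\le1/50$.

*The true run.* For large $C_0$, the events $\mathcal B_1,\mathcal B_2,\mathcal B_3$ have total probability at most $1/10$. Outside them, every proposed point is blind for the current leaf. By Lemma 7 and induction on the evaluations, the simulated run then coincides with the run on $f$ that uses the same seed and noise. Its output has $\|\nabla f\|\ge1$.

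Averaging over the parameters yields one admissible $f$ on which the algorithm fails with probability at least $9/10$. ∎

Let $\mathcal N$ be the least number of evaluations with which some algorithm, knowing $P,L,F,\varepsilon$, finds an $\varepsilon$-stationary point in $\Omega=\mathbb R^n$ with probability at least $2/3$ for every $f$ satisfying A1 and A2.

**Theorem 5** *Suppose that (16) holds, and that $P$ has a log-concave density or is a point mass. Then*

$$cN_*\le\mathcal N\le CN_*.$$

*Proof* Combine Theorems 2 and 4. For a point mass we have $\omega\equiv2$, and one evaluation per sample point ensures A4, so Theorem 1 gives the upper bound. ∎

Table 1 lists three cases.

**Table 1** Optimal number of evaluations under (16), up to universal constants

| Noise | $\omega(t)$ | $\mathcal N$ |
|---|---|---|
| None | $2$ | $nLF\varepsilon^{-2}$ |
| Uniform on $[-\sigma,\sigma]$ | $\min\{2,t/\sigma\}$ | $nLF\varepsilon^{-2}+n^{3/2}\sigma L^2F\varepsilon^{-4}$ |
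| $N(0,\sigma^2)$ | $2(1-e^{-t^2/(8\sigma^2)})$ | $nLF\varepsilon^{-2}+n^2\sigma^2L^3F\varepsilon^{-6}$ |

Interpolating sample means of $\lceil\sigma^2/t^2\rceil$ values ensures A4 for every law of variance at most $\sigma^2$. The Gaussian row is therefore also the optimal complexity over that class. For uniform noise, Theorem 3 attains the smaller bound of the second row up to logarithms, without being told that the noise is uniform.

By (3), for fixed $P$, $L$ and $F$ the number $N_*$ is at most polynomial in $n$ and $1/\varepsilon$. So for small $\varepsilon$, condition (16) only asks that $n$ exceed a multiple of $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$. Some condition on $n$ is needed, since $O(1/\varepsilon)$ exact values suffice when $n=2$ (Hollender and Zampetakis 2023).

## 7 Conclusion

Under condition (16), the evaluation complexity of smooth nonconvex optimization with independent log-concave noise is, up to universal constants, the number of trust-region iterations times the cost of one accurate model. The noise enters only through its Hellinger modulus at the scale $\varepsilon^2/(L\sqrt n)$, and the lower bound holds for every noise law. Support vector regression, with a tube chosen from the data, is optimal up to two logarithmic factors for all log-concave densities at once.

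The constants are large and have not been optimized. The algorithm needs $L$, $F$ and $\varepsilon$, and it may evaluate $f$ outside $\Omega$. We have not determined the complexity in dimensions below (16), nor whether the lower bound is attained for all laws that are not log-concave.
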